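\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CR}{\textsf{Contention Resolution}}
\newcommand{\LocalClock}{\textsf{LocalClock}}
\newcommand{\GlobalClock}{\textsf{GlobalClock}}
\newcommand{\Lexp}{L^{\mathrm{exp}}}
\newcommand{\Lwhp}{L^{\mathrm{whp}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Short Proofs for Contention Resolution\\ with Local and Global Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \CR{}, an adversary wakes up $n$ parties, each of which needs a shared resource to itself for one time slot. The parties do not know $n$, and a party receives no feedback until it succeeds. Cai, Chen, Du, Kopelowitz, Pettie, and Plosk recently proved three theorems on the latency of randomized protocols in this setting. We give short, self-contained proofs of all three, and strengthen the first.

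\begin{description}
\item[With a Global Clock.] A protocol given by a single formula has latency $O(n\log\log n)$, in expectation and with high probability. The previous bound was $n(\log\log n)^{1+o(1)}$.

\item[With Local Clocks.] Memoryless protocols can achieve latency $O(n\log n/\log\log n)$ in expectation, or $O(n\log^2 n/\log\log n)$ with high probability. For memoryless protocols, neither $O$ can be replaced by $o$.

\item[The Tradeoff.] A memoryless local-clock protocol that has latency $n\log^{O(1)}n$ with high probability has expected latency $\Omega(n\log^2 n/(\log\log n)^2)$.
\end{description}

The upper bounds hold against an adaptive adversary and share one potential function. The lower bounds hold against an oblivious adversary and follow from one moment calculation and one recurrence.
\end{abstract}

\section{Introduction}\label{sect:intro}

An instance of \CR{} consists of $n$ identical parties and one shared resource. In every time slot, each party that is awake either \emph{idles} or \emph{grabs} the resource. A party that grabs alone succeeds and leaves, whereas simultaneous grabs all fail. The \emph{latency} of a party is the time from its wake-up to its success. We adopt the setting of Cai et al.~\cite{CCD26}, which is determined by four choices.

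\begin{description}
\item[Feedback.] Protocols are \emph{acknowledgment-based}: a party is told when it succeeds and is told nothing else. It has no estimate of $n$.

\item[Memory.] Protocols are \emph{memoryless}: every decision to grab is made by a fresh coin, whose bias is a function of the clocks alone.

\item[Wake-Ups.] An adversary chooses the wake-up times. It is adaptive in the upper bounds and oblivious in the lower bounds.

\item[Clocks.] In the \LocalClock{} model a party knows only its \emph{age}, the time since it woke up. In the \GlobalClock{} model it also knows the index of the current slot.
\end{description}

\paragraph{Earlier Bounds.}
For \LocalClock{}, De Marco, Kowalski, and Stachowiak~\cite{DS17,DKS22} achieved latency $O(n\log^2 n/\log\log n)$ with high probability. They also ruled out $o(n\log n/(\log\log n)^2)$, even for protocols with memory. Cai et al.~\cite{CCD26} closed this gap for memoryless protocols, determined the optimal expected latency, and showed that no memoryless protocol attains both optima. These lower bounds take up the largest part of their paper. For \GlobalClock{} they achieved latency $O(n\,\zeta(4\log\log n))$, where
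\[
\zeta(x)=(2x)(2\log x)(2\log\log x)\cdots
\]
has one factor for each iterated logarithm that is at least $1$. They noted that $O(n\log\log n)$ is possible if the parties share a quasipolynomial upper bound on $n$. Global clocks have also been studied for deterministic protocols~\cite{DK15} and against schedulers that can put parties back to sleep~\cite{BFK26}.

\subsection{New Results}

We reprove the three primary theorems of~\cite{CCD26} at full strength. The proofs assume no earlier results beyond elementary probability.

\paragraph{The \GlobalClock{} Model.}
Our protocol is simpler than that of~\cite{CCD26}, and also faster. Since $\zeta(x)\ge 2x$, the following implies \cite[Theorem 1.1]{CCD26}.

\begin{theorem}\label{thm:global}
There is a memoryless, acknowledgment-based \GlobalClock{} protocol, independent of $n$, under which each party has latency $O(n\log\log n)$ against an adaptive adversary, both in expectation and with probability $1-n^{-\omega(1)}$.
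\end{theorem}

\paragraph{The \LocalClock{} Model.}
The next two statements are known, and our contribution is their proofs.

\begin{theorem}[{\cite[Theorem 1.4]{CCD26}; Part 1 is from \cite{DS17,DKS22}}]\label{thm:local}
The following hold for memoryless, acknowledgment-based \LocalClock{} protocols.
\begin{enumerate}
\item Latency $O(n\log^2 n/\log\log n)$ with high probability is achievable against an adaptive adversary.
\item Expected latency $O(n\log n/\log\log n)$ is achievable against an adaptive adversary.
\item Latency $o(n\log^2 n/\log\log n)$ with high probability is impossible against an oblivious adversary.
\item Expected latency $o(n\log n/\log\log n)$ is impossible against an oblivious adversary.
\end{enumerate}
\end{theorem}

\begin{theorem}[{Cf.~\cite[Theorem 1.5]{CCD26}}]\label{thm:tradeoff}
Suppose a memoryless, acknowledgment-based \LocalClock{} protocol has latency $n\log^{O(1)}n$ with high probability against oblivious adversaries. Then for every sufficiently large $n$, an oblivious adversary can force expected latency $\Omega(n\log^2 n/(\log\log n)^2)$.
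\end{theorem}

\subsection{Organization}

Section~\ref{sect:overview} outlines the proofs and identifies the ideas they borrow. Section~\ref{sect:models} fixes the model and proves two basic lemmas. Section~\ref{sect:global} proves Theorem~\ref{thm:global}. The \LocalClock{} lower bounds are in Section~\ref{sect:lower} and the matching upper bounds are in Section~\ref{sect:upper}. Section~\ref{sect:conclusion} lists open problems.

\section{Technical Overview}\label{sect:overview}

The \emph{contention} of a slot is the sum of the grab probabilities of the active parties. A protocol tries to bring it close to $1$, and the adversary tries to keep it large.

\paragraph{\GlobalClock{} Protocol.}
As in~\cite{CCD26}, the parties use the clock to scale their probabilities in unison. There the scale is chosen by Elias's $\omega$-code, so that all parties agree on it. We do not insist on agreement. A party of age $i$ repeatedly sweeps its probability upward by factors of $2$, and the length of its sweep is a power of two of order $\log\log i$. Sweeps of different lengths nest, so there are slots in which everyone is near the bottom at once, and most of these have contention at most $1$. Between wake-ups the contention at most doubles per slot. Hence it either passes through $(1/2,1]$ or is still small at the top of the sweep, and both outcomes are useful.

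Geometric sweeps go back at least to the Decay protocol~\cite{BGI92}. De Marco and Kowalski~\cite{DK15} align windows of length $\Theta(\log\log N)$ with a global clock when the range $N$ of identifiers is known. Czumaj and Davies~\cite{CD18} use a related device in deterministic networks with unknown parameters.

\paragraph{\LocalClock{} Upper Bounds.}
We keep the protocols of~\cite{DKS22,CCD26}, up to constants, and the division of slots into low, medium, and high contention from~\cite{CCD26}. The counter games of that paper are replaced by a potential function (Lemma~\ref{lem:progress}), which also serves the \GlobalClock{} protocol.

\paragraph{\LocalClock{} Lower Bounds.}
The adversary is essentially the known one. From~\cite{DS17,DKS22} we take three ideas: block a slot with freshly woken parties, jam a long interval with randomly woken parties, and add up constraints from many values of $n$. From~\cite{CCD26} we take three more: contention $\Theta(\log\log n)$ suffices, large grab probabilities need separate treatment, and more grabbing permits longer jams, which force more grabbing. We replace the two long parts of the analysis.

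\medskip\noindent\emph{Sustaining the jam.}
Parties that succeed stop contributing contention. Cai et al.~\cite[Section 5.5]{CCD26} control this loss by an induction over short intervals, tracking the density of successes in each. We track parties instead. Say that a party \emph{escapes} if it succeeds in a slot of high contention. Any $k$ given parties all escape with probability at most $8^{-k}$, whether or not the jam holds. Up to the first slot of low contention, every departure is an escape. One exponential moment, taken over both the escapes and the wake-up times, then shows that such a slot is unlikely to exist. Deriving concentration from product bounds of this kind is a standard technique~\cite{PS97,IK10}. Goldberg and Lapinskas~\cite{GL26} also subtract escapes from a jammed process, in their work on instability.

\medskip\noindent\emph{Closing the loop.}
Cai et al.~\cite[Sections 5.3--5.4]{CCD26} extract a fixed point from two mutually dependent inequalities, and give a second argument of this type for the tradeoff. We work with one quantity $W(m)$, a truncated count of the grabs made up to age $2^m$, and bound $W(4m)$ from below in terms of $W(m)$. For a protocol that is too fast, the recurrence gives $W(4m)/W(m)\to\infty$, although $W$ is polynomially bounded. The tradeoff follows by substituting other values in the same recurrence.

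\section{Models, Metrics, and Basic Lemmas}\label{sect:models}

Throughout, $\log$ is the binary logarithm and $\ln$ is the natural logarithm.

\paragraph{Timing and Protocols.}
A party $v$ woken at time $t_v\ge 0$ has age $t-t_v$ in slot $t$. It is \emph{active} from slot $t_v+1$ through the slot in which it succeeds, and its latency is its age in that slot. An active party of age $i$ grabs in slot $t$ with probability $p(i)$ in \LocalClock{}, and with probability $p(t,i)$ in \GlobalClock{}. All coins are independent. For a \LocalClock{} protocol we write $s(x)=\sum_{i=1}^{x}p(i)$, and set $p(i)=0$ for $i\le 0$.

\paragraph{The Adversary.}
The adversary wakes at most $n$ parties. (If exactly $n$ are required, our lower-bound adversary can wake the spare ones after the deadline.) An oblivious adversary fixes all wake-up times in advance. An adaptive adversary chooses the wake-ups at time $t$ after seeing everything through slot $t$. Let $H_t$ be the history just before the coins of slot $t$ are tossed. It determines the active parties, and hence the contention $\sigma[t]$.

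\paragraph{Latency.}
Fix a protocol and a class of adversaries. Let $\Lexp(n)$ be the supremum of a party's expected latency. Let $L(n,q)$ be the least $L$ such that, under every adversary, each party has latency greater than $L$ with probability at most $q$. Following~\cite{CCD26}, we put $\Lwhp(n)=L(n,n^{-2})$. For $n\ge 2$, the quantity $L(n,1/2)$ is at most $\Lwhp(n)$, and it is at most $2\Lexp(n)$ by Markov's inequality.

\medskip
The first lemma is standard.

\begin{lemma}\label{lem:slot}
Condition on $H_t$, write $\sigma=\sigma[t]$, and let $p_v$ be the grab probability of an active party $v$.
\begin{enumerate}
\item Party $v$ succeeds in slot $t$ with probability at most $p_ve^{1-\sigma}$.
\item If all grab probabilities are at most $1/2$, then $v$ succeeds with probability at least $p_v4^{-\sigma}$, and some party succeeds with probability at least $\sigma4^{-\sigma}$.
\end{enumerate}
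\end{lemma}

\begin{proof}
Party $v$ succeeds with probability $p_v\prod_{u\ne v}(1-p_u)$, and these events are disjoint for different $v$. Apply $1-x\le e^{-x}$ for Part 1, and $1-x\ge 4^{-x}$, valid on $[0,1/2]$, for Part 2.
\end{proof}

The second lemma is used only in the upper bounds.

\begin{lemma}\label{lem:progress}
Let $0<2\delta\le\gamma\le 1$. Fix a finite interval $I$ of slots, the history at the start of $I$, and a party $u$ that is active then. Call $t\in I$ \emph{good} if, given $H_t$, either $u$ succeeds in slot $t$ with probability at least $\delta$, or some party does so with probability at least $\gamma$. Then for every $g$,
\[
\Pr[\text{$I$ has at least $g$ good slots and $u$ does not succeed in $I$}]\le e^{-\delta(g-2n/\gamma)}.
\]
\end{lemma}

\begin{proof}
Start a potential $\Phi$ at $1$. Multiply it by $1-\delta/\gamma$ whenever a party other than $u$ succeeds, and set it to $0$ when $u$ succeeds. Then $\Phi$ never increases, and a good slot multiplies it by at most $1-\delta\le e^{-\delta}$ in conditional expectation. Let $G$ count the good slots so far. Whether $t$ is good is determined by $H_t$, so $\E[\Phi e^{\delta G}]\le 1$ after every slot. On the event in question, the final value of $\Phi e^{\delta G}$ is at least $(1-\delta/\gamma)^ne^{\delta g}\ge e^{\delta(g-2n/\gamma)}$. Apply Markov's inequality.
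\end{proof}

\section{An Upper Bound with a Global Clock}\label{sect:global}

\subsection{The Algorithm}

For each age $i\ge1$ define
\[
\ell(i)=2+\ln i,\qquad
f(i)=\min\left\{\frac12,\frac{\ell(i)^2}{i}\right\},\qquad
K(i)=\text{the least power of two}\ge 4\log\ell(i).
\]
The function $K$ is nondecreasing. The function $f$ is nonincreasing, since $\ell(x)^2/x$ has derivative $-\ell(x)\ln x/x^2$. In slot $t$, an active party of age $i$ grabs with probability
\[
p(t,i)=f(i)\cdot 2^{-((-t)\bmod K(i))},
\]
where $x\bmod K$ takes values in $\{0,\ldots,K-1\}$.

\begin{lemma}\label{lem:sweep}
Let $L$ be a positive integer and $K=K(L)$.
\begin{enumerate}
\item $p(t+1,i+1)\le 2p(t,i)$ for all $t$ and $i\ge1$.
\item If $t\equiv 0\pmod K$ and $i\le L$, then $p(t,i)\ge f(L)$.
\item Among any $L$ consecutive slots, a party's grab probabilities in the slots $t\equiv 1\pmod K$ sum to at most $2$.
\end{enumerate}
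\end{lemma}

\begin{proof}
If $\kappa\le\kappa'$ are powers of two, then $x\bmod\kappa'\ge x\bmod\kappa$. Therefore
\[
(-t-1)\bmod K(i+1)\;\ge\;(-t-1)\bmod K(i)\;\ge\;((-t)\bmod K(i))-1,
\]
which gives Part 1. In Part 2, $K(i)$ divides $t$, so $p(t,i)=f(i)\ge f(L)$.

For Part 3, let $\kappa(i)=\min\{K(i),K\}$. If $t\equiv1\pmod K$, then $(-t)\bmod K(i)\ge(-t)\bmod\kappa(i)=\kappa(i)-1$, so $p(t,i)\le f(i)2^{1-\kappa(i)}$. This bound is nonincreasing in $i$. Its sum over any $L$ distinct ages is thus at most
\[
\sum_{i=1}^{L}f(i)2^{1-K(i)}\le\sum_{i\ge1}\frac{2}{i\,\ell(i)^2}\le\frac12+\int_1^\infty\frac{2\,dx}{x(2+\ln x)^2}=\frac32.\qedhere
\]
\end{proof}

\subsection{The Latency Bound}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $n$ be large. Since $K(L)=O(\log\log L)$, there is an integer $L_0=\Theta(n\log\log n)$ such that $L\ge 26nK(L)$ for every integer $L\ge L_0$. Fix such an $L$ and put $K=K(L)$. Fix a party $u$, condition on the history up to its wake-up, and let $I=(t_u,t_u+L]$.

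A \emph{sweep} is an interval of the form $\{jK+1,\ldots,jK+K\}$. At least $L/K-2$ sweeps lie inside $I$. Discard those in which some party has age $1$; there are at most $n$. Discard those whose first slot has contention above $1$; by Lemma~\ref{lem:sweep}(3) there are at most $2n$. At least $g=L/K-5n$ sweeps remain.

Suppose $u$ does not succeed in $I$. We claim that each remaining sweep has a slot that is good for $\delta=f(L)/4$ and $\gamma=1/4$. Let $t$ be the last slot of the sweep with $\sigma[t]\le1$.
\begin{itemize}
\item If $t$ ends the sweep, then given $H_t$, party $u$ succeeds with probability at least $f(L)/4$, by Lemmas~\ref{lem:sweep}(2) and~\ref{lem:slot}(2).
\item Otherwise $1<\sigma[t+1]\le2\sigma[t]$ by Lemma~\ref{lem:sweep}(1), because no party joins during the sweep. Thus $\sigma[t]\in(1/2,1]$. On this range $\sigma4^{-\sigma}\ge1/4$, so given $H_t$, some party succeeds with probability at least $1/4$.
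\end{itemize}
This proves the claim. We have $g-2n/\gamma=L/K-13n\ge L/(2K)$, so Lemma~\ref{lem:progress} gives
\[
\Pr[\text{$u$ has latency}>L]\le\exp\left(-\frac{Lf(L)}{8K}\right)=\exp\left(-\Omega\left(\frac{\log^2L}{\log\log L}\right)\right)=L^{-\omega(1)}.
\]
Taking $L=L_0$ proves the high-probability bound. Summing over $L\ge L_0$ shows that the expected latency is at most $L_0+O(1)$.
\end{proof}

\section{Lower Bounds with Local Clocks}\label{sect:lower}

Fix a memoryless \LocalClock{} protocol $p$. All adversaries in this section are oblivious. Hidden constants, and the meaning of ``large,'' may depend on $p$.

We may assume that $\eta=p(1)$ is positive. Indeed, a protocol that never grabs has infinite latency. For any other protocol, deleting the initial zeros of $p$ lowers every latency by the same constant.

\subsection{Truncated Probabilities}

For each integer $m\ge2$, let $N_m$ be the set of integers in $[2^{2m},2^{3m}]$, and define
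\[
W(m)=\sum_{i=1}^{2^m}\min\left\{p(i),\frac1m\right\},\qquad
d(m)=4+\ln\bigl(1+s(2^{4m})\bigr),\qquad
\rho(m)=\frac{W(m)}{10\,d(m)}.
\]
An adversary with $n\in N_m$ parties will draw total contention $W(m)$ from each party, and use it to hold the contention at $d(m)$ or more for $\rho(m)n$ slots. Since $p(1)=\eta$ and $p(i)\le1$,
\begin{equation}\label{eq:trivial}
\eta/m\le W(m)\le s(2^m)\le mW(m),\qquad d(m)=O(m),\qquad \Omega(m^{-2})\le\rho(m)\le2^m.
\end{equation}

\subsection{The Adversary}

\begin{lemma}\label{lem:jam}
Let $m$ be large, $n\in N_m$, and $D\le2^{4m}$. Let $B$ be a set of at most $2^m$ slots. There is an oblivious adversary with at most $n$ parties under which a party $u^*$, woken at time $0$, satisfies
\[
\Pr[\text{$u^*$ has latency}>D]\;\ge\;\frac34\prod_{t\in(\rho(m)n,\,D]\setminus B}(1-p(t)).
\]
\end{lemma}

\begin{proof}
Write $W,d,\rho$ for $W(m),d(m),\rho(m)$, and let $T=\lfloor\rho n\rfloor$. By~\eqref{eq:trivial}, $1\le T\le2^{4m}$. Besides $u^*$, the adversary wakes two kinds of parties.
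\begin{description}
\item[Guards.] For each $t\in[1,2^m]\cup B$, it wakes $\lceil d/\eta\rceil$ parties at time $t-1$. Hence $\sigma[t]\ge d$ in these slots, in every execution.
\item[Jammers.] It wakes $\lceil n/2\rceil$ parties at independent, uniformly random times in $\{0,\ldots,T-1\}$.
\end{description}
There are $O(m2^m)$ guards and $n\ge2^{2m}$, so at most $n$ parties are used. It suffices to prove the bound for this random schedule, since some fixed schedule then does at least as well.

The product in the statement is the probability that the coins of $u^*$ say ``idle'' throughout $(\rho n,D]\setminus B$. Assume it is positive and condition on this event. As the coins are independent, the only effect is to lower the grab probability of $u^*$ to $0$ in those slots. We must show that $u^*$ now has latency greater than $D$ with probability at least $3/4$.

\medskip\noindent\emph{Escapes are rare.}
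Say that $v$ \emph{escapes} in slot $t\le2^{4m}$ if it succeeds in that slot and $\sigma[t]\ge d$. Let $Z_v$ be the indicator that $v$ escapes in some slot. Fix the wake-up times. By Lemma~\ref{lem:slot}(1), given any history $H_t$, party $v$ escapes in slot $t$ with probability at most $p(t-t_v)e^{1-d}$. If all parties of a set $F$ escape, they do so in distinct slots $(b_v)_{v\in F}$. Conditioning in order of time shows that a given choice of slots occurs with probability at most $\prod_{v\in F}p(b_v-t_v)e^{1-d}$. Summing over all choices,
\begin{equation}\label{eq:escape}
\E\Bigl[\prod_{v\in F}Z_v\Bigr]\le\bigl(s(2^{4m})\,e^{1-d}\bigr)^{|F|}\le8^{-|F|}.
\end{equation}

\medskip\noindent\emph{The jammers that do not escape are enough.}
Fix a slot $t\in(2^m,T]$. For a jammer $v$, let $x_v=\min\{m\,p(t-t_v),1\}$ if $1\le t-t_v\le2^m$, and let $x_v=0$ otherwise. Put
\[
Y_t=\sum_{\text{jammers }v}x_v(1-Z_v).
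\]
Since $e^{-y}\le1-y/2$ on $[0,1]$, for fixed wake-up times we have
\[
\E\bigl[e^{-Y_t}\bigr]\le\E\Bigl[\prod_v\Bigl(\bigl(1-\tfrac{x_v}2\bigr)+\tfrac{x_v}2Z_v\Bigr)\Bigr]\le\prod_v\Bigl(1-\frac{x_v}2+\frac{x_v}{16}\Bigr)\le\prod_v\Bigl(1-\frac{2x_v}5\Bigr).
\]
For the middle inequality, expand the product as a polynomial in the $Z_v$. Its coefficients are nonnegative, so~\eqref{eq:escape} applies term by term.

Now average over the wake-up times. The $x_v$ are independent. In slot $t$, a jammer has each of the ages $1,\ldots,2^m$ with probability $1/T$, so $\E[x_v]=mW/T\ge10dm/n$. Hence
\[
\E\bigl[e^{-Y_t}\bigr]\le\exp\Bigl(-\frac n2\cdot\frac25\cdot\frac{10dm}n\Bigr)=e^{-2dm},
\]
and Markov's inequality gives $\Pr[Y_t<dm]\le e^{-dm}\le e^{-4m}$. By a union bound, $Y_t\ge dm$ for all $t\in(2^m,T]$, except with probability $(2/e)^{4m}\le1/8$.

\medskip\noindent\emph{The jam holds.}
By~\eqref{eq:escape}, $u^*$ escapes with probability at most $1/8$. So with probability at least $3/4$, party $u^*$ does not escape and $Y_t\ge dm$ for all $t\in(2^m,T]$. Assume both.

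Suppose $t\le T$ is the first slot with $\sigma[t]<d$. The guards force $t>2^m$. Every party that succeeded before $t$ escaped, so every jammer with $t_v<t$ and $Z_v=0$ is active in slot $t$. Thus $\sigma[t]\ge Y_t/m\ge d$, a contradiction.

All slots in $[1,T]\cup B$ therefore have contention at least $d$. Up to time $D$, party $u^*$ does not succeed in these slots, because it does not escape, and it idles in all the others.
\end{proof}

Call the protocol \emph{near-linear} if $L(n,1/2)\le n\log^{O(1)}n$.

\begin{corollary}\label{cor:jam}
For large $m$ and all $n\in N_m$, we have $L(n,1/2)>\rho(m)n$. If the protocol is near-linear, then $W(m)\le s(2^m)\le m^{O(1)}$ and $d(m)=O(\log m)$.
\end{corollary}

\begin{proof}
The first claim is Lemma~\ref{lem:jam} with $D=\rho(m)n$ and $B=\emptyset$. For a near-linear protocol it gives $\rho(m)\le m^{O(1)}$. Then~\eqref{eq:trivial} yields $s(2^m)\le mW(m)=10m\,d(m)\rho(m)\le m^{O(1)}$. Applying this at $4m$ gives $d(m)=O(\log m)$.
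\end{proof}

\subsection{The Recurrence}

A party must grab often enough between the end of the jam and its deadline. Different values of $n$ impose this requirement on disjoint ranges of ages.

\begin{lemma}\label{lem:recurrence}
Suppose the protocol is near-linear and $m$ is large. Let $0<q\le1/2$, put $\lambda=\max_{n\in N_m}L(n,q)/n$, and assume $\lambda\le2^m$. Then $\lambda>\rho(m)$ and
\[
W(4m)\ge\frac{m\log(1/q)}{4\,\lceil\log(\lambda/\rho(m))\rceil}.
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho(m)$. Corollary~\ref{cor:jam} gives $\lambda>\rho$. Let $B=\{t\le2^{4m}:p(t)>1/(4m)\}$. By the same corollary, $|B|\le4m\,s(2^{4m})\le2^m$. For $n\in N_m$ define
\[
S_n=\sum_{t\in(\rho n,\,\lambda n]\setminus B}p(t).
\]
Apply Lemma~\ref{lem:jam} with $D=\lambda n\le2^{4m}$, and use $1-x\ge4^{-x}$ on $[0,1/2]$. Since $D\ge L(n,q)$, we get $q\ge\frac34\cdot4^{-S_n}\ge\sqrt q\cdot4^{-S_n}$. That is, $S_n\ge\frac14\log(1/q)$.

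Let $r=\lceil\log(\lambda/\rho)\rceil$, and consider $n=2^{2m+jr}$ for $j=0,1,\ldots,\lfloor m/r\rfloor$. These are at least $m/r$ elements of $N_m$, and their intervals $(\rho n,\lambda n]$ are disjoint and end by $2^{4m}$. Each $t\le2^{4m}$ outside $B$ contributes its full $p(t)$ to $W(4m)$. Hence $W(4m)\ge\frac mr\cdot\frac14\log(1/q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(3,4)]
Suppose $\Lwhp(n)=o(n\log^2n/\log\log n)$, and take $q=2^{-4m}$. This is at least $n^{-2}$ for $n\in N_m$, so $L(n,q)\le\Lwhp(n)$. Alternatively, suppose $\Lexp(n)=o(n\log n/\log\log n)$, and take $q=1/2$. In either case the protocol is near-linear and
\[
\lambda=o\left(\frac{m\log(1/q)}{\log m}\right).
\]
We have $\lceil\log x\rceil\le x$ for $x>1$, and $d(m)=O(\log m)$. So Lemma~\ref{lem:recurrence} gives
\[
\frac{W(4m)}{W(m)}\ge\frac{m\log(1/q)}{4\lambda}\cdot\frac{\rho(m)}{W(m)}=\frac{m\log(1/q)}{40\,\lambda\,d(m)}\longrightarrow\infty.
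\]
Thus $W(4^j)$ grows faster than every exponential in $j$. This contradicts the bound $W(m)\le m^{O(1)}$ of Corollary~\ref{cor:jam}.
\end{proof}

\subsection{The Tradeoff Between the Two Metrics}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
The protocol is near-linear, and for $q=2^{-4m}$ we have $\lambda\le m^{O(1)}$. Since $\rho(m)=\Omega(m^{-2})$, the denominator in Lemma~\ref{lem:recurrence} is $O(\log m)$. Therefore $W(4m)=\Omega(m^2/\log m)$, and so $\rho(4m)=\Omega(m^2/\log^2m)$. Every large $n$ belongs to $N_{4m}$ for $m=\lfloor(\log n)/8\rfloor$. By Corollary~\ref{cor:jam},
\[
\Lexp(n)\ge\frac12L(n,1/2)>\frac12\rho(4m)\,n=\Omega\left(\frac{n\log^2n}{(\log\log n)^2}\right).\qedhere
\]
\end{proof}

\section{Upper Bounds with Local Clocks}\label{sect:upper}

The adversary is adaptive again. Both upper bounds come from one estimate for a doubling of a party's age.

\begin{lemma}\label{lem:window}
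Let $p(1),p(2),\ldots$ be nonincreasing with values in $(0,1/2]$, let $n$ be large, and let $x$ be an integer with
\begin{equation}\label{eq:window}
x\ge\frac{8n\,s(x)}{\log\log n}+4n\sqrt{\log n}.
\end{equation}
Given any history in which party $u$ has not succeeded by age $x$, the probability that it has not succeeded by age $2x$ is at most $e^{-xp(2x)/8}$.
\end{lemma}

\begin{proof}
Let $I=(t_u+x,t_u+2x]$, $\delta=p(2x)/4$, and $\gamma=1/\sqrt{\log n}$. We have $2\delta\le\gamma$, because $p(2x)\le s(x)/x\le(\log\log n)/(8n)$.

Each party contributes at most $s(x)$ to $\sum_{t\in I}\sigma[t]$. So at least $g=x-4n\,s(x)/\log\log n$ slots of $I$ have $\sigma[t]\le\frac14\log\log n$. While $u$ is active, each such slot is good by Lemma~\ref{lem:slot}(2). Indeed, if $\sigma[t]\le1$ then $u$ succeeds with probability at least $\delta$, and otherwise some party succeeds with probability at least $4^{-\sigma[t]}\ge\gamma$. By~\eqref{eq:window}, $g-2n/\gamma\ge x/2$. Apply Lemma~\ref{lem:progress}.
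\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(1,2)]
Use $p(i)=\min\{1/2,\,h(i)/i\}$, where $h(i)=32(1+\ln i)$ for Part 1 and $h(i)=32$ for Part 2. In both cases $p$ is nonincreasing and $s(x)\le h(x)(1+\ln x)$. Hence~\eqref{eq:window} holds for some integer $x_0=O(n\,h(n)\log n/\log\log n)$. It then holds for all $x\ge x_0$, since $s(x)/x$ is nonincreasing. For these $x$ we have $p(2x)=h(2x)/(2x)$, so the bound in Lemma~\ref{lem:window} equals $e^{-h(2x)/16}$.

In Part 1, the latency therefore exceeds $2x_0$ with probability at most $(2x_0)^{-2}\le n^{-2}$. (Replacing $32$ by $16c$ gives $n^{-c}$.) In Part 2, the bound is $e^{-2}<1/4$, so the latency exceeds $2^jx_0$ with probability at most $4^{-j}$. Its expectation is at most $x_0+\sum_{j\ge0}2^jx_0\cdot4^{-j}=3x_0$.
\end{proof}

\section{Conclusion and Open Problems}\label{sect:conclusion}

We have derived the latency bounds of Cai et al.~\cite{CCD26} from a potential function, a moment bound on escapes, and a recurrence. Nested sweeps also reduce the \GlobalClock{} latency to $O(n\log\log n)$, with no knowledge of $n$.

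Two questions raised in~\cite{CCD26} are not resolved here. The first is whether a global clock permits latency $O(n)$. Our analysis finds only one useful slot per sweep, and a sweep needs $\Theta(\log\log n)$ doublings to cross a polylogarithmic range. The second is whether the \LocalClock{} lower bounds extend to protocols with memory. Lemma~\ref{lem:jam} relies on the independence of a party's coins both in~\eqref{eq:escape} and in conditioning on $u^*$ being idle, so an extension would need a substitute for each step.

\end{document}
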